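# Maximal Correlation from a Fixed Number of Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal correlation and the nonlinear canonical variates of two random vectors are the targets of much of multi-view learning. The classical way to compute them is the alternating conditional expectations (ACE) algorithm of Breiman and Friedman. We determine what two-view ACE computes when it is run to convergence with leave-one-out nearest neighbor averages whose sizes $k$ and $l$ stay fixed as the sample grows. Neither average is a consistent regression estimate. Nevertheless, every canonical correlation above $(kl)^{-1/4}$ is estimated consistently, and all other eigenvalues of the iteration matrix lie asymptotically in the disk of radius $(kl)^{-1/2}$. We also find the exact limiting correlation between the sample and population variates, which vanishes at the same threshold. The results hold in any fixed dimensions and need no smoothness or moment assumption. They cover every law with summable canonical correlations or with a bounded density relative to the product of its marginals.

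## 1 Introduction

Let $(X_i,Y_i)\in\mathbb R^p\times\mathbb R^q$, $i=1,\ldots,n$, be independent copies of a pair $(X,Y)$. A basic task in learning from two views is to find the features of one view that are most correlated with features of the other. The target is the maximal correlation
$$\rho_1=\sup_{f,g}\ \mathrm{Corr}\big(f(X),g(Y)\big),$$
together with the transformations that attain it. It vanishes exactly under independence [1]. Repeating the maximization under orthogonality constraints gives the canonical correlations $\rho_1\ge\rho_2\ge\cdots$ [2], which also appear in the theory of self-supervised learning [3].

The ACE algorithm [4] regresses a function of $X$ on $Y$, regresses the result on $X$, normalizes, and repeats. On data, each regression is carried out by a smoother. Breiman and Friedman proved that the sample iteration converges for a restricted class of smoothers. They also proved a weak form of consistency, in which the number of iterations is held fixed while $n$ grows. Their analysis leaves open whether ACE with nearest neighbor smoothers converges, and what its limit estimates. The iteration matrix is not symmetric, so its dominant eigenvalue could be complex, or could come from fitting noise.

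Consistency has since been proved for related estimators, including sieve versions of ACE [5] and kernel canonical correlation analysis [6]. These results adjust a smoothing parameter with $n$ so that the underlying regression or operator estimate becomes consistent. In practice, nonparametric canonical correlation analysis works well with a density estimate built from only a few neighbors per point [7]. As noted in [8], estimating the joint density is a harder problem than the one being solved, and a few neighbors cannot solve it.

A fixed number of neighbors does suffice for some functionals, such as the entropy [9] and the dependence coefficients of [10, 11]. Those estimators average local terms, so the local noise cancels. The maximal correlation is a supremum over all transformations, and the maximizer can adapt to that noise.

A related phenomenon is known for sparse random graphs. Non-backtracking and asymmetric matrices have informative eigenvalues above the Kesten–Stigum threshold [12], even at bounded degree [13, 14, 15]. These results, which are the closest to ours in form, assume independent edges. Nearest neighbor graphs have dependent edges and many short cycles, and here two of them are coupled through an unknown joint law.

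In this paper we answer the convergence and consistency questions for two-view ACE with leave-one-out neighborhoods of fixed sizes $k$ and $l$. If $kl\rho_1^4>1$, the leading nontrivial eigenvalue converges to $\rho_1^2$, with no bias correction. If moreover $1>\rho_1>\rho_2$, the iteration converges, and its output has an explicit limiting correlation with the optimal transformation. To our knowledge this is the first consistency theorem for fully iterated ACE with bounded neighborhoods. The proof follows the characteristic polynomial method of Bordenave, Chafaï and García-Zelada [16], which was applied to sparse digraphs in [17, 18]. The new ingredient is a tightness bound for geometric graphs. It rests on the fact that changing which $X$ is paired with which $Y$ only relabels the two neighbor graphs.

Section 2 reviews the population problem and states the conditions. Section 3 defines the sample operator and studies its powers and characteristic polynomial. Section 4 presents the main results, Theorems 3 and 4, and discusses the choice of $(k,l)$. Section 5 concludes. The proofs are collected in Appendix A.

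## 2 Maximal Correlation for Random Variables

### 2.1 Canonical Correlation Review

Let $\mu$ and $\nu$ be the laws of $X$ and $Y$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$ when applied to functions. Define $U:L^2(\nu)\to L^2(\mu)$ and $K:L^2(\mu)\to L^2(\mu)$ by
$$Ug(x)=E(g(Y)\mid X=x),\qquad K=UU^*.$$
One round of population ACE applies $K$. When $U$ is compact, $K$ has eigenvalues
$$1=\lambda_0\ge\lambda_1\ge\lambda_2\ge\cdots\ge0,\qquad \lambda_r=\rho_r^2,$$
with orthonormal eigenfunctions $f_0=1,f_1,f_2,\ldots$. The function $f_1$ is an optimal transformation of $X$.

### 2.2 Regularity Conditions

Let $X',X''$ be independent copies of $X$. Two conditions are assumed throughout.

1. $Prob(\|X-X'\|=\|X-X''\|)=0$, and likewise for $Y$.
2. The joint law has a density $h$ with respect to $\mu\otimes\nu$, and $h(x,y)\le w_X(x)\,w_Y(y)$ for some non-negative $w_X\in L^2(\mu)$ and $w_Y\in L^2(\nu)$.

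The first condition only rules out ties. It can always be arranged by appending an independent uniform coordinate to each view, which changes neither the canonical correlations nor the second condition. The second condition implies $\operatorname{tr}K=\|h\|_2^2<\infty$.

**Lemma 1.** *Condition 2 holds if $h$ is bounded. It also holds if $U$ is compact and $\sum_r\rho_r<\infty$, and in particular for every jointly Gaussian pair with non-singular covariance.*

### 2.3 Population Ranks

As in [19], we measure the rank of $x'$ as a neighbor of $x$ by the probability of a closed ball,
$$R(x,x')=\mu\big(B(x,\|x-x'\|)\big),$$
and similarly for $Y$. Under Condition 1, $R(x,X')$ is uniform on $[0,1]$ for $\mu$-almost every $x$. Our bounds are written in terms of ranks, which is why the marginals need no regularity.

## 3 The Sample Neighbor Operator

### 3.1 Definition

Fix integers $k,l\ge1$ with $D=kl\ge2$. Set $P_{ij}=1/k$ if $X_j$ is one of the $k$ points closest to $X_i$ among $\{X_u:u\ne i\}$, and $P_{ij}=0$ otherwise. Define $Q$ in the same way from the $Y_i$, with $l$ neighbors. Both matrices are row-stochastic with zero diagonal. The sample counterpart of $K$, and its reverse characteristic polynomial, are
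$$M=PQ,\qquad \chi_n(z)=\det(I-zM).$$
A function $g$ on $\mathbb R^p$ is identified with the vector $(g(X_i))_{i\le n}$. We write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|u\|_n^2=n^{-1}\sum_i|u_i|^2$. All limits are taken with $k$, $l$ and the joint law fixed.

### 3.2 Convergence Property

The first theorem describes a fixed number of rounds. Let $B=(I-K)(I+lK)$, and let $\|\cdot\|_F$ be the Frobenius norm.

**Theorem 1.**

**(a)** *For bounded measurable $g,g'$ and fixed $t,t'\ge0$, in probability,*
$$\langle M^tg,M^{t'}g'\rangle_n\to\langle K^tg,K^{t'}g'\rangle+\sum_{d=1}^{\min(t,t')}D^{-d}\langle K^{t-d}g,\,BK^{t'-d}g'\rangle,$$
*and $n^{-1}\|M^t\|_F^2\to D^{-t}$.*

**(b)** *For fixed $t\ge1$, the sequence $\operatorname{tr}M^t$ is tight. Every subsequential limit $\tau_t$ in distribution satisfies*
$$E|\tau_t-\operatorname{tr}K^t|\le C\,t\,D^{-t/2},$$
*where $C$ does not depend on $t$.*

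Fixed powers do not locate the eigenvalues of a non-symmetric matrix of growing size. The next theorem supplies the missing control and is the main technical result. Here $\operatorname{adj}$ denotes the adjugate matrix.

**Theorem 2.** *For every bounded measurable $g$ and every $R_0<\sqrt D$,*
$$\sup_{|z|\le R_0}\|\operatorname{adj}(I-zM)\,g\|_n=O_P(1),\qquad \sup_{|z|\le R_0}|\chi_n(z)|=O_P(1).$$

### 3.3 Excluding the Diagonal

The entries of $M^t$ count walks that alternate between the two neighbor graphs. Since the diagonals are zero, every step moves to a different observation. A neighbor in one view is rarely close in the other, so the next step rarely returns. Alternation thus has the effect of a non-backtracking rule, and the $D^t$ walks from a typical observation end at distinct points.

Averaging over these endpoints leaves noise of order $D^{-t/2}$, against a signal of order $\lambda_r^t$. This suggests the threshold $\lambda_r=D^{-1/2}$. If each point were counted as its own neighbor, then $\operatorname{tr}M\ge n/D$ and Theorem 2 would fail.

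## 4 Sample Maximal Correlation and Estimated Optimal Transformation

### 4.1 Sample ACE

Let $\Pi=I-n^{-1}\mathbf 1\mathbf 1^{\mathsf T}$ be the centering matrix.

- **Input:** The paired sample, the sizes $(k,l)$, and a bounded starting function $g$.
- **Neighbor graphs:** Compute $P$ and $Q$, and set $u^{(0)}=\Pi g/\|\Pi g\|_n$.
- **Alternation:** Repeat $u^{(t+1)}=\Pi PQu^{(t)}/\|\Pi PQu^{(t)}\|_n$.
- **Output:** The limits $\hat u=\lim_tu^{(t)}$ and $\hat\rho=\lim_t\|\Pi PQu^{(t)}\|_n^{1/2}$, when they exist.

Centering after $Q$ as well makes no difference, because $\Pi P\Pi=\Pi P$. Given the graphs, each round costs $O(n(k+l))$ operations.

### 4.2 Convergence and Consistency

List the eigenvalues of $M$, with multiplicity and by decreasing modulus, as $\zeta_0=1,\zeta_1,\ldots,\zeta_{n-1}$. Let $r_*$ be the number of indices $r\ge0$ with $\lambda_r>D^{-1/2}$.

**Theorem 3 (Canonical correlations).** *For every $r<r_*$, $\zeta_r\to\rho_r^2$ in probability. The other eigenvalues satisfy*
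$$\max_{r\ge r_*}|\zeta_r|\le (kl)^{-1/2}+o_P(1).$$

In particular, whatever the strength of the dependence,
$$\max\{|\zeta_1|^{1/2},(kl)^{-1/4}\}\to\max\{\rho_1,(kl)^{-1/4}\}\quad\text{in probability}.$$

The eigenvectors keep some of the noise of the small neighborhoods, and the amount can be computed exactly. For $D^{-1/2}<\lambda\le1$, define
$$\Omega(\lambda)=\frac{kl\lambda^2-1}{\lambda\{(k-1)l\lambda+l-1\}}\in(0,1].$$

**Theorem 4 (Canonical variates).** *Suppose that $\lambda_r>D^{-1/2}$ is a simple eigenvalue of $K$. With probability tending to one, $\zeta_r$ is real and simple. Let $v$ be its real right eigenvector with $\|v\|_n=1$ and $\langle f_r,v\rangle_n\ge0$. Then for every $\varphi\in L^2(\mu)$,*
$$\langle\varphi,v\rangle_n\to\sqrt{\Omega(\lambda_r)}\ \langle\varphi,f_r\rangle\quad\text{in probability}.$$

The remaining noise is therefore asymptotically orthogonal to every fixed function of $X$, and one final regression removes it.

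**Corollary 1.** *Suppose that $1>\rho_1>\max\{\rho_2,(kl)^{-1/4}\}$ and $\langle g,f_1\rangle>0$.*

**(a)** *With probability tending to one, Sample ACE converges geometrically. Its output satisfies $\hat\rho\to\rho_1$ and $\langle\hat u,f_1\rangle_n\to\Omega(\rho_1^2)^{1/2}$ in probability.*

**(b)** *Let $\varphi_1,\varphi_2,\ldots$ be linearly independent with dense span in $L^2(\mu)$. Let $\hat f_J$ be the least squares fit of $\hat u$ on $\varphi_1,\ldots,\varphi_J$, scaled so that $\|\hat f_J\|_n=1$. For every $\epsilon>0$,*
$$\lim_{J\to\infty}\limsup_{n\to\infty}Prob(\|\hat f_J-f_1\|>\epsilon)=0.$$

### 4.3 Choice of Neighborhood Size

To recover all canonical correlations of size at least $\rho$, it suffices to take $kl>\rho^{-4}$. This rule involves neither the dimensions nor the marginals, and one of the two sizes may equal $1$.

For example, $k=l=15$ gives the threshold $0.258$. A bivariate Gaussian with correlation $0.6$ has $\rho_r=0.6^r$, so its first two canonical correlations are recovered. The limiting squared correlation between $\hat u$ and $f_1$ is $\Omega(0.36)\approx0.87$.

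The function $\Omega$ tends to zero at the threshold. At or below the threshold, iterating destroys the signal.

**Theorem 5.** *Suppose that $kl\rho_1^4\le1$ and that $g$ is bounded and non-constant. For every fixed $t$ and every unit $\varphi\in L^2(\mu)$,*
$$\langle\varphi,u^{(t)}\rangle_n^2\le\frac1{1+(1-\rho_1^2)\,t}+o_P(1).$$

## 5 Conclusion

We have shown that two-view ACE does not need consistent smoothers to estimate the maximal correlation consistently. With leave-one-out neighborhoods of fixed sizes, its spectrum outside the disk of radius $(kl)^{-1/2}$ converges to the population spectrum there. The eigenvectors of simple eigenvalues recover the canonical variates up to an explicit amount of noise.

Several questions remain. Theorem 5 lets $n$ grow before $t$, and we do not prove that the uninformative eigenvalues reach the circle of radius $(kl)^{-1/2}$. The results give no rate in $n$, which would require smoothness assumptions. We do not know whether Condition 2 can be weakened to $h\in L^2$. Finally, ACE with an additive model in several predictors has an inner backfitting loop, which our analysis does not cover.

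## References

[1] A. Rényi. On measures of dependence. *Acta Math. Acad. Sci. Hungar.*, 1959.

[2] H. O. Lancaster. The structure of bivariate distributions. *Ann. Math. Statist.*, 1958.

[3] J. D. Lee, Q. Lei, N. Saunshi and J. Zhuo. Predicting what you already know helps: provable self-supervised learning. *NeurIPS*, 2021.

[4] L. Breiman and J. H. Friedman. Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.*, 1985.

[5] R. Koyak. Consistency for ACE-type methods. *Ann. Statist.*, 1990.

[6] K. Fukumizu, F. Bach and A. Gretton. Statistical consistency of kernel canonical correlation analysis. *J. Mach. Learn. Res.*, 2007.

[7] T. Michaeli, W. Wang and K. Livescu. Nonparametric canonical correlation analysis. *ICML*, 2016.

[8] P. A. Karakasis and W. Saad. From common information to canonical correlation analysis and beyond. arXiv:2610.28978, 2026.

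[9] L. F. Kozachenko and N. N. Leonenko. Sample estimate of the entropy of a random vector. *Probl. Inf. Transm.*, 1987.

[10] S. Chatterjee. A new coefficient of correlation. *J. Amer. Statist. Assoc.*, 2021.

[11] M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. *Ann. Statist.*, 2021.

[12] H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.

[13] F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová and P. Zhang. Spectral redemption in clustering sparse networks. *PNAS*, 2013.

[14] C. Bordenave, M. Lelarge and L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.

[15] C. Bordenave, S. Coste and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*, 2023.

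[16] C. Bordenave, D. Chafaï and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields*, 2022.

[17] S. Coste. Sparse matrices: convergence of the characteristic polynomial seen from infinity. *Electron. J. Probab.*, 2023.

[18] S. Coste, G. Lambert and Y. Zhu. The characteristic polynomial of sums of random permutations and regular digraphs. *Int. Math. Res. Not.*, 2024.

[19] C. Shen, C. E. Priebe and J. T. Vogelstein. From distance correlation to multiscale graph correlation. *J. Amer. Statist. Assoc.*, 2020.

[20] C. J. Stone. Consistent nonparametric regression. *Ann. Statist.*, 1977.

[21] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

# APPENDIX

## A Proofs

The letter $C$ denotes constants that depend only on $k,l,p,q$ and the joint law, and subscripts indicate further dependence. The sample size is always large enough.

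Observations are called *points*. There is an *$X$-edge* $i\to j$ when $P_{ij}>0$, and its *mass* is $m(e)=nR(X_i,X_j)$. The $Y$-edges and their masses are defined in the same way. Deleting points from the sample never destroys an edge between two remaining points. Lemmas 2–5 are auxiliary and are stated here.

### Lemma 1

*Proof.* The bounded case is immediate. Suppose that $\sum_r\rho_r<\infty$, with $\rho_0=1$. Then $U$ is Hilbert–Schmidt with kernel $h(x,y)=\sum_r\rho_rf_r(x)g_r(y)$ for orthonormal $g_r$, and this kernel is the density of the joint law. By Cauchy–Schwarz we may take $w_X^2=\sum_r\rho_rf_r^2$ and $w_Y^2=\sum_r\rho_rg_r^2$.

For a Gaussian pair with linear canonical correlations $c_j<1$, Mehler's formula shows that the singular values are the products $\prod_jc_j^{n_j}$ over integers $n_j\ge0$. Their sum is $\prod_j(1-c_j)^{-1}<\infty$. ∎

### Lemma 2

*There are constants $\Delta,\gamma\ge1$ and $\theta_0>0$ for which the following statements, and their analogues for $Y$, hold.*

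**(a)** *Every point is incident to at most $\Delta$ edges.*

**(b)** *For $\theta>0$, let $W_\theta(x,x')=e^{-\theta nR(x,x')}+e^{-\theta nR(x',x)}$. For almost every $x$,*
$$\int W_\theta(x,x')\,d\mu(x')\le\frac{1+\gamma}{\theta n}.$$
*The same bound holds for the operator norm of $W_\theta$ on $L^2(\mu)$.*

**(c)** *Fix the coordinates of $v\le n/2$ points, and draw the others independently from the joint law. A given set $\mathcal E$ of $X$- and $Y$-edges among the fixed points is present with probability at most $C^v\exp\{-2\theta_0\sum_{e\in\mathcal E}m(e)\}$.*

*Proof.* Parts (a) and (b) use Stone's cone argument [20, 21]. Cover each of $\mathbb R^p$ and $\mathbb R^q$ by $\gamma$ cones of angular diameter at most $\pi/3$. If $u,u'$ lie in one cone and $\|u\|\le\|u'\|$, then $\|u-u'\|\le\|u'\|$.

**(a)**: Fix a location $x_0$ and a cone with vertex $x_0$. Consider the sample points in the cone whose closed $k$-neighbor ball contains $x_0$. The ball of the farthest one contains them all, so there are at most $k+1$ of them. Thus every location lies in at most $\gamma(k+1)$ neighbor balls, which bounds the in-degrees.

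**(b)**: The same argument gives $\mu\{x':R(x',x)\le u\}\le\gamma u$, while $\mu\{x':R(x,x')\le u\}\le u$. Integration gives the first claim, and the Schur test gives the second.

**(c)**: Assume that the $X$-edges in $\mathcal E$ can be present together. For each such edge $i\to j$, the ball $B(x_i,\|x_i-x_j\|)$ lies inside the neighbor ball of $i$. These balls therefore cover each location at most $k\gamma(k+1)$ times. Their union $G$ satisfies
$$n\mu(G)\ge\frac{1}{k\gamma(k+1)}\sum_{X\text{-edges }e\in\mathcal E}m(e).$$
If the edges are present, the number $Z$ of other points in $G$ is at most $kv$. Also
$$Prob(Z\le kv)\le2^{kv}E\,2^{-Z}\le2^{kv}e^{-n\mu(G)/4}.$$
Take the geometric mean of this bound and the corresponding bound for $Y$. ∎

We will also use the *cyclic bound*. Suppose that non-negative kernels are multiplied around a cycle and integrated over all variables, and that at least two of them are designated as square integrable. The integral is at most the product of the $L^2$ norms of the designated kernels and the operator norms of the others. This is the Cauchy–Schwarz inequality for Hilbert–Schmidt operators.

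### Lemma 3

A *frame* is a set $V$ of points together with a set $\mathcal E$ of edges present between them. Its *$X$-clusters* are the components of $V$ under the $X$-edges in $\mathcal E$, ignoring directions. Its $Y$-clusters are defined likewise. Counting clusters of both types, let

- $\sigma$ be the number of clusters of size one;
- $b$ be the total size of the clusters of size at least three;
- $c$ be the number of components of the frame in which all clusters have size two (these are alternating cycles);
- $L$ be the total mass of $\mathcal E$.

For $A\subset\{1,\ldots,n\}$, let $E_A$ denote integration in which each point of $A$ has the finite measure $w_Xw_Y\,d\mu\,d\nu$ and every other point has the joint law. Thus $E_\emptyset=E$.

*For every $\Lambda\ge1$ there is $\eta\in(0,1/2]$ such that, for all $\Lambda'\ge1$, $1\le v\le\eta n$ and $\sigma\le2$,*
$$\sum_AE_A\sum\Lambda^b\Lambda'^{\,c}e^{\theta_0L}\le e^{\Lambda'}C^vn^{\sigma/2}.$$
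*The inner sum is over frames with $V\supset A$, $|V|=v$ and $\sigma$ singleton clusters. The constant $C$ does not depend on $\Lambda$ or $\Lambda'$.*

*Proof.* There are at most $(2en/v)^v$ choices of $A\subset V$. Fix one, and bound the density of every point of $V$ by $w_Xw_Y$. Given the coordinates of these points, $\mathcal E$ must be contained in the neighbor graphs of $V$ alone. Hence it has at most $2^{(k+l)v}$ possible values. By Lemma 2(c), it suffices to prove
$$\int\max_{\mathcal E}\Big\{\Lambda^b\Lambda'^{\,c}\prod_{e\in\mathcal E}e^{-\theta_0m(e)}\Big\}\prod_{i\in V}w_X(x_i)w_Y(y_i)\,d\mu^vd\nu^v\le e^{\Lambda'}C^v\Big(\frac vn\Big)^{v-\sigma/2}.\tag{1}$$

Put $\delta=\Lambda^{-3}$. Call $x_i$ *heavy* if $w_X(x_i)>\delta\sqrt{n/v}$, and likewise for $y_i$. Give each of the $2v$ coordinates a role as follows.

- A cluster of size one is a *singleton*, and a cluster of size two is a *pair*.
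- In a larger cluster that has heavy coordinates, all of these are *roots*. The others are *children* in a spanning forest directed toward the roots.
- In a larger cluster without heavy coordinates, the ends of one edge form a *pair*. The others are *children* in a spanning forest directed toward that pair.

Children are never heavy. There are at least $b/3$ roots and children, so $\Lambda^b$ is accounted for by a factor $\Lambda^3$ on each of them. Keep a factor $W_{\theta_0}$ for each pair and for each child with its parent, and drop the other edge factors. Bound the maximum in (1) by the sum over all roles, pairings and parent maps. There are at most $16^v$ assignments of roles.

Integrate the children first, starting from the leaves. A child has at most $v$ possible parents, so by Lemma 2(b) it contributes at most
$$\Lambda^3\cdot v\cdot\delta\sqrt{n/v}\cdot C/n=C\sqrt{v/n}.$$
A root contributes at most
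$$\Lambda^3\int_{\text{heavy}}w_X\,d\mu\le\Lambda^3\delta^{-1}\sqrt{v/n}\int_{w_X>\delta/\sqrt\eta}w_X^2\,d\mu\le\sqrt{v/n},$$
provided $\eta$ is small enough. A specified pair contributes $\langle w_X,W_{\theta_0}w_X\rangle\le C/n$, and a singleton contributes at most $C$. The same bounds hold for $Y$.

It remains to sum over pairings. The number $c$ is at most the number of alternating cycles formed by the pairs. Choose the $X$-pairs first, with at most $v$ choices for each. Then choose the $Y$-pairs one at a time. The first unmatched coordinate has at most $v$ possible partners, and at most one of them closes a cycle. With $N$ pairs in total, the pairings weighted by $\Lambda'^{\,c}$ therefore sum to at most $(v+\Lambda')^N\le e^{\Lambda'}v^N$, since $N\le v$.

Apart from the overall factor $e^{\Lambda'}$, each of the $2v-\sigma$ non-singleton coordinates has contributed at most $C\sqrt{v/n}$. This proves (1). ∎

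Taking $\sigma=0$, $\Lambda'=1$ and $\Lambda$ arbitrarily large shows that, for fixed $v$,
$$E\,\#\{\text{frames on $v$ points with }\sigma=0,\ b>0\}\to0.\tag{2}$$

### Lemma 4

A *loop* of length $t\ge2$ is a directed cycle through $t$ distinct points whose edge types alternate, except possibly at one point. The points at which the type changes are *turning points*. There are at least $\max(2,t-1)$ of them.

*Let $0<\theta\le1$ and $t_1+\cdots+t_J\le n/2$. Summing over tuples of disjoint loops with these lengths,*
$$E\sum e^{-\theta\cdot(\text{total mass})}\le\prod_{a=1}^JC_\theta\,t_a\,D^{t_a/2}.$$

*Proof.* Choose $H$ with $\|h\mathbf 1_{h>H}\|_2\le\theta/(1+\gamma)$. A loop is of the first kind if $h\le H$ at some turning point, and we then mark one such point. Otherwise it is of the second kind, and we mark all its points. For a loop of length $t$, there are at most $Ct$ choices of the kind, the edge types and the marked position.

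Fix these choices. Choose the labels of the marked points, in at most $n$ ways each, and condition on all other points of the sample. The marked points are independent, so the loops can be bounded separately.

For a loop of the first kind, the unmarked part is a directed walk of $t-2$ edges, with prescribed types, in the neighbor graphs of the unmarked sample. There are at most $nD^{t/2}$ such walks. Given the walk, Lemma 2(b) bounds the integral over the marked point by $H\{(1+\gamma)/(\theta n)\}^2$. Including its label, this loop contributes at most $C_\theta D^{t/2}$.

For a loop of the second kind, the unused coordinate of a non-turning point integrates to one. Including the labels, the cyclic bound gives at most
$$n^t\Big(\frac{1+\gamma}{\theta n}\Big)^t\|h\mathbf 1_{h>H}\|_2^{\,t-1}\le\frac{1+\gamma}\theta.\qquad∎$$

### Lemma 5

A *fork* consists of two alternating directed walks from one root, each starting with an $X$-edge if it is non-trivial. They share an initial segment, and no point is otherwise repeated. A *pattern* is a fork, or a disjoint union of one or two alternating directed cycles, on a fixed finite set of labels.

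Every cluster of a pattern is a star, with $d\le2$ edges directed away from its center. Write $(k)_d=k(k-1)\cdots(k-d+1)$. Put $\omega=1$ for a fork and $\omega=0$ for cycles.

*For bounded measurable $\varphi_a$, summing over the injective copies $a\mapsto i_a$ of the pattern in the sample,*
$$n^{-\omega}E\sum\prod_a\varphi_a(X_{i_a})\to\prod_{X\text{-stars}}(k)_d\prod_{Y\text{-stars}}(l)_d\int\prod_a\varphi_a(x_{[a]})\,h(x_{[a]},y_{[a]}).$$
*The integral has one variable with law $\mu$ for each $X$-star and one with law $\nu$ for each $Y$-star. The variables $x_{[a]}$ and $y_{[a]}$ belong to the stars containing $a$.*

*Proof.* A pattern on $v$ points has $v-\omega$ edges. Up to a factor $1+o(1)$, the left side equals
$$\int\prod_ah_a(x_a,y_a)\,d\xi_n,\qquad h_a=\varphi_ah,\qquad d\xi_n=n^{v-\omega}p_n\,d\mu^vd\nu^v,$$
where $p_n$ is the probability that all the edges are present, given the coordinates. By Lemma 2(c), $p_n\le C_v\prod_ee^{-2\theta_0m(e)}$. We may assume $|\varphi_a|\le1$.

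We first reduce to bounded continuous $h_a$. Whenever all $|h_a|\le h$, the integral is at most $C_v\min_a\|h_a\|_2$ in absolute value. For cycles this is the cyclic bound. For a fork, integrate from the ends toward the point $a$, using Lemma 2(b) and $\int h\,d\mu=\int h\,d\nu=1$. The proposed limit obeys the same bound. We may therefore replace $h_a$ by $\varphi_a\min(h,H)$, with an error that tends to zero as $H\to\infty$, uniformly in $n$.

Next, Lemma 2(b) shows that the $(x_a,y_a)$-marginal of $\xi_n$ is at most $C_v\,\mu\otimes\nu$. So each bounded $h_a$ may be approximated in $L^1(\mu\otimes\nu)$ by a continuous function with the same bound.

Now fix the coordinates of the centers. Almost surely they are distinct, lie in the supports, and have continuous distance distributions. The $\xi_n$-mass of the leaves is bounded, uniformly in the centers. The part where some edge has mass above $m_0$ is uniformly small when $m_0$ is large.

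Balls of probability at most $m_0/n$ shrink to their centers. Balls of different stars of the same type are thus eventually disjoint. For such an $X$-ball $G$ and $Y$-ball $G'$, Cauchy–Schwarz gives
$$n\,Prob(X\in G,Y\in G')\le m_0\|h\mathbf 1_{G\times G'}\|_2\to0.$$
Hence the numbers of other sample points in the largest balls of the stars are asymptotically independent Poisson variables.

An $X$-star with $d\ge1$ edges is present exactly when its number is at most $k-d$. Under $n\,d\mu$, each edge mass has Lebesgue measure on $[0,n]$, and
$$\int_{\mathbb R_+^d}Prob\{\mathrm{Poisson}(\max_jm_j)\le k-d\}\,dm=(k)_d.$$
The leaves therefore concentrate at their centers, with limiting mass $\prod(k)_d\prod(l)_d$. Dominated convergence over the centers finishes the proof. ∎

### Theorem 1

*Proof.* **(a)**: There are exactly $nD^{t+t'}$ pairs of alternating walks that have a common root, start with $X$-edges, and have $2t$ and $2t'$ steps. The inner product is the average over these pairs of $g$ at the first endpoint times $g'$ at the second.

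Apply Lemma 5 to each position at which a fork can split, including the case where one walk is an initial segment of the other. The resulting products of falling factorials count all pairs of walks in a tree with alternately $k$ and $l$ children. They sum to $D^{t+t'}$. Taking $g=g'=1$ thus shows that the expected number of pairs that are not forks is $o(n)$.

Consequently the expected inner product has a limit $c(t,t')$ given by the forks alone. Put $\kappa_j=\langle g,K^jg'\rangle$ and $u=t+t'$. If $\min(t,t')=0$, then $c(t,t')=\kappa_u$. Otherwise the walks split at the first step, split at the second step, or share both, so
$$c(t,t')=\Big(1-\frac1k\Big)\kappa_u+\frac{l-1}D\,\kappa_{u-1}+\frac1D\,c(t-1,t'-1).$$
Since $B=I+(l-1)K-lK^2$, this is equivalent to
$$c(t,t')-\kappa_u=D^{-1}\big\{\langle K^{t-1}g,BK^{t'-1}g'\rangle+c(t-1,t'-1)-\kappa_{u-2}\big\}.$$
Iterating gives the stated formula.

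By Lemma 2(a), replacing one observation changes boundedly many rows of $P$ and $Q$, and so changes the inner product by $O(1/n)$. The Efron–Stein inequality gives variance $O(1/n)$, and convergence in probability follows.

Finally, $D^{2t}\|M^t\|_F^2$ counts pairs of $2t$-step walks with the same root and the same endpoint. There are $nD^t$ identical pairs, and the other pairs are not forks.

**(b)**: The number $D^t\operatorname{tr}M^t$ counts closed alternating walks of $2t$ steps that start with an $X$-edge. Such a walk spans a frame with $\sigma=0$. By (2), with probability tending to one all these frames have $b=0$, so each walk winds around a single alternating cycle. On this event,
$$D^t\operatorname{tr}M^t=\sum_{d\mid t}d\,N_d,$$
where $N_d$ is the number of alternating directed cycles through $2d$ distinct points.

Lemma 5 gives $EN_d\to m_d:=D^d\operatorname{tr}K^d/d$. It also shows that ordered pairs of disjoint cycles contribute $m_d^2+o(1)$ to $EN_d^2$. Pairs that are equal or reversed contribute at most $2EN_d$. All other pairs span frames with $\sigma=0$ and $b>0$, and contribute $o(1)$ by (2). Hence $\limsup\operatorname{Var}N_d\le2m_d$.

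Using $\operatorname{tr}K^d\le\operatorname{tr}K$, we obtain
$$\limsup_nE\Big|\sum_{d\mid t}dN_d-D^t\operatorname{tr}K^t\Big|\le t\sqrt{2m_t}+\sum_{d\le t/2}D^d\operatorname{tr}K\le CtD^{t/2}.$$
This gives tightness, and Fatou's lemma gives the bound on $\tau_t$. ∎

### Theorem 2

*Proof.* Assume $|g|\le1$, and write $a(z)=\operatorname{adj}(I-zM)g=\sum_sa_sz^s$, so that $a_0=g$. Steps (i)–(iii) show that for every $\epsilon>0$ there is $\eta'>0$ with
$$E\|a_s\|_n^2\le C_\epsilon e^{2\epsilon s}D^{-s}\qquad(1\le s\le\eta'n).\tag{3}$$
Step (iv) handles the remaining coefficients.

**(i) Expansion.** Consider the matrix
$$\mathcal N=\begin{pmatrix}0&zP\\Q&0\end{pmatrix}.$$
Each point has two states: the first is left by an $X$-edge and the second by a $Y$-edge. We have $\det(I-\mathcal N)=\chi_n(z)$, and the upper left block of $\operatorname{adj}(I-\mathcal N)$ is $\operatorname{adj}(I-zM)$.

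A *cover* from $i$ to $j$ consists of a directed path between the first states of $i$ and $j$, together with a collection of directed cycles, with no state visited twice. Its *order* $s$ is its number of $X$-edges, which equals its number of $Y$-edges. The permutation expansion of a cofactor gives
$$a_s(i)=D^{-s}\sum_jg(X_j)\sum_{\text{covers of order $s$ from $i$ to $j$}}(-1)^{\#\text{cycles}}.$$

Let $S$ and $T$ be the sets of points whose first and second states are visited. Then $i,j\in S$, $|S|=s+1$ and $|T|=s$. The $X$-edges form a bijection $S\setminus\{j\}\to T$, and the $Y$-edges form a bijection $T\to S\setminus\{i\}$. Their composition, extended by $j\mapsto i$, is a permutation of $S$ with sign $(-1)^{s+\#\text{cycles}}$. For fixed $(i,j,S,T)$, the signed number of covers is therefore
$$\pm\det(kP)_{S\setminus\{j\},\,T}\ \det(lQ)_{T,\,S\setminus\{i\}},\tag{4}$$
with a sign that does not depend on the sample.

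A *diagram* is an ordered pair of covers of order $s$ from the same point $i$. Denote their data by $(j,S,T)$ and $(j',S',T')$. Then
$$nD^{2s}\|a_s\|_n^2=\sum_{\text{diagrams}}\pm\,g(X_j)g(X_{j'}).\tag{5}$$
The *multiplicity* of a point is the number of the sets $S,T,S',T'$ that contain it. The multiplicities sum to $4s+2$, and $i$ has multiplicity at least two.

We attach a frame to each diagram. Delete from the second path its maximal final run of points of multiplicity one, and keep all other points and edges. Every visit that is not an end of a path supplies an edge of each type. The shortened path ends at a point of multiplicity at least two. Unless this point is $i$ or $j$, another visit supplies it with both types.

Thus only $i$ and $j$ can lie in singleton clusters. If $i\ne j$, the first path gives $i$ an $X$-edge and gives $j$ a $Y$-edge. If $i=j$, this point lies in only two clusters. In both cases $\sigma\le2$.

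A frame arises from at most $C^s$ diagrams. Indeed, a diagram is determined by $i$, by the subset of frame edges used by each cover, and by the deleted walk. Lemma 3 now yields a constant $C_1\ge2$ such that, for every $\Lambda\ge1$ and $1\le s\le\eta(\Lambda)n/6$,
$$\sum_AE_A\sum_{\text{diagrams whose frame contains }A}\Lambda^{b+c}e^{\theta_0L}\le e^\Lambda C_1^sn.\tag{6}$$
By symmetry, the same holds if the first path is shortened instead of the second.

Choose $L_0$ with $e^{\theta_0L_0}\ge C_1$, and put $\theta=\min(1,\epsilon/L_0)$. A small $\alpha>0$, depending only on $\epsilon$ and $\theta$, is chosen at the end of step (iii). Set $\Lambda=C_1^{1/\alpha}$ and $\eta'=\eta(\Lambda)/6$. Call a point *single* if it has multiplicity one and differs from $j$ and $j'$.

**(ii) At least $\alpha s$ single points.** Fix $(i,j,j',S,T,S',T')$ with this property, and let $\Phi$ be the corresponding part of (5). One of the four sets contains at least $\alpha s/4$ single points. Let $A$ be the set of its single points, and put $N=|A|$. By symmetry, assume that this set is $S$ or $T$.

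Permute the $Y$-coordinates within $A$, keeping all other coordinates fixed. The $X$-graph is unchanged, and the $Y$-graph is only relabeled. The second cover involves no point of $A$, so its factor is unchanged. In (4), either rows alone or columns alone of the $Q$-minor are permuted. Hence $\Phi$ is multiplied by the sign of the permutation.

Averaging over these permutations, we may replace the density $\prod_{u\in A}h(x_u,y_u)$ in $E\Phi$ by
$$\frac1{N!}\det\big[h(x_u,y_{u'})\big]_{u,u'\in A}.$$
By Condition 2 and Hadamard's inequality, the determinant has modulus at most $N^{N/2}\prod_{u\in A}w_X(x_u)w_Y(y_u)$. Therefore
$$|E\Phi|\le(e/\sqrt N)^N\,E_A\,\#\{\text{diagrams with these data}\}.$$

The frames of these diagrams contain $A$. By (6), all terms of this kind contribute to the expectation of (5) at most
$$2e^\Lambda C_1^sn\max_{N\ge\alpha s/4}(e/\sqrt N)^N\le C_\epsilon n,$$
because the maximum decays faster than any exponential in $s$.

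**(iii) Fewer than $\alpha s$ single points.** We now ignore signs and count diagrams. A diagram whose frame has $L>L_0s$ or $b+c>\alpha s$ has weight at least $C_1^s$ in (6). The expected number of such diagrams is thus at most $e^\Lambda n$.

Call the remaining diagrams *good*. Since the multiplicities sum to $4s+2$, a good diagram has at most
$$v_*=2s+2+\alpha s/2$$
points.

*Chains.* A *link* is an edge of the diagram, with its type kept and its direction forgotten. A point is *plain* if it has exactly one link of each type and differs from $i,j,j'$. Every other point lies in a frame cluster of size at least three, or is one of $i,j,j'$, or is the point where the deleted walk attaches. So at most $b+4$ points are not plain.

The links decompose into *chains*: maximal walks with plain interior points, and cycles of plain points. The number of chains is at most
$$N_*=\lceil\Delta(\alpha s+4)\rceil,$$
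and their total length is at most $v_*+N_*$.

A cover that enters a plain point by one link leaves by the other. Hence a cover that uses one edge of a chain traverses the whole chain in that direction. The diagram is therefore determined by $i$, the chains, and four bits per chain that record which cover uses which direction.

*Seeds.* A component of the diagram that avoids $i$ is a union of directed closed walks, so it is strongly connected. It is either an alternating cycle or contains a cluster of size at least three. There are thus $J\le b+c\le\alpha s$ such components.

Each of them contains a loop. To find one, follow a cycle of a cover until a point first repeats. The segment between the two visits has length at least two, because $P$ and $Q$ have zero diagonals.

Choose one loop in each such component. The loops are disjoint and are unions of chains. Their lengths $t_1,\ldots,t_J$ sum to at most $4s$, and their total mass is at most $L_0s$. Every point of the diagram is reachable along directed edges from $i$ or from a chosen loop.

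*Exploration.* Given $i$ and the loops, process the points in order of discovery. At each non-plain point, reveal the new chains that some cover traverses starting from that point. By reachability, this reveals every remaining chain.

The exploration is described by the number of chains started at each successive point, their lengths, their first edge types and their steps. An alternating directed walk of length $t$, with a given start and first type, can be chosen in at most $D^{(t+1)/2}$ ways. The number of good diagrams with these seeds is therefore at most
$$\binom{4s+2+N_*}{N_*}^2(32D)^{N_*}\,D^{(v_*-\sum_at_a)/2}.$$
This bound holds for every sample.

There are $n$ choices of $i$. By Lemma 4, the expected number of loop tuples with given lengths and total mass at most $L_0s$ is at most $e^{\theta L_0s}\prod_aC_\theta t_aD^{t_a/2}$. Also,
$$\sum_{t_1+\cdots+t_J\le4s}\ \prod_at_a\le\binom{4s+J}{2J}.$$
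The expected number of good diagrams is thus at most
$$n\,e^{\epsilon s}D^{s}\cdot\Big[D^{2+\alpha s/4}\binom{4s+2+N_*}{N_*}^2(32D)^{N_*}\sum_{J\le\alpha s}C_\theta^J\binom{4s+J}{2J}\Big].$$

The exponential growth rate in $s$ of the bracket tends to zero as $\alpha\to0$. Choose $\alpha$ so that the bracket is at most $C_\epsilon e^{\epsilon s}$. Together with step (ii) and (5), this proves (3).

**(iv) Coefficients of order above $\eta'n$.** For $\xi\in\mathbb C$ and an integer $m\ge2$,
$$\log|1-\xi|\le-\operatorname{Re}\sum_{t=1}^{m-1}\frac{\xi^t}t+4m|\xi|^m.$$
For $|\xi|\le1-1/m$, this follows from the power series. Otherwise, use $\log|1-\xi|\le|\xi|$ and $|\xi|^t\le4|\xi|^m$ for $1\le t<m$.

Take $m=2d$ and sum over the eigenvalues of an arbitrary matrix $Z$. Schur's inequality, applied to $Z^d$, gives
$$\log|\det(I-Z)|\le\sum_{t=1}^{2d-1}|\operatorname{tr}Z^t|+8d\|Z^d\|_F^2.$$

Fix $R_0<R_1<\sqrt D$. For $|z|\le R_1$, apply this inequality to $Z=zM$ and to $Z=zM+n^{-3}ge_i^{\mathsf T}$, where $e_i$ is a coordinate vector. The operator norm of $M$ is bounded by Lemma 2(a), so the perturbation changes the right side by $o(1)$. By Theorem 1, both logarithms are at most
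$$8d\,(R_1^2/D)^d\,n+o_P(n),$$
uniformly in $i$ and $z$.

The two determinants differ by $n^{-3}a(z)_i$, and $d$ is arbitrary. Hence, for every $\epsilon'>0$, with probability tending to one,
$$\sup_{|z|\le R_1}\|a(z)\|_n\le e^{\epsilon'n}.$$
On this event, Cauchy's estimate gives
$$\sum_{s>\eta'n}R_0^s\|a_s\|_n\le\frac{e^{\epsilon'n}(R_0/R_1)^{\eta'n}}{1-R_0/R_1}.$$

Choose $\epsilon$ with $e^\epsilon R_0<\sqrt D$, which fixes $\eta'$. Then choose $\epsilon'$ so small that the last bound tends to zero. By (3), the sum $\sum_{s\le\eta'n}R_0^s\|a_s\|_n$ has bounded expectation. This proves the first assertion.

For the second assertion, take $g=1$. Since $M\mathbf 1=\mathbf 1$, we have $\chi_n(z)\mathbf 1=(1-z)a(z)$. ∎

### Theorem 3

*Proof.* We pass from tightness and traces to zeros as in [16, 17]. Let $\mathbb D=\{z:|z|<\sqrt D\}$. By Theorem 2 and Montel's theorem, $\chi_n$ is tight in the space of analytic functions on $\mathbb D$, with the topology of locally uniform convergence.

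Let $\chi$ be a subsequential limit in distribution. Since $\chi(0)=1$, near the origin we can write
$$\chi(z)=\exp\Big(-\sum_{t\ge1}\tau_tz^t/t\Big).$$
The corresponding coefficients of $\chi_n$ are $\operatorname{tr}M^t$. They are polynomials in the Taylor coefficients of $\chi_n$, so they converge in distribution to $\tau_t$.

By Theorem 1(b), the series $\psi(z)=\sum_t(\tau_t-\operatorname{tr}K^t)z^t/t$ converges throughout $\mathbb D$ almost surely. Since $\sum_r\lambda_r<\infty$, the identity theorem gives
$$\chi(z)=e^{-\psi(z)}\prod_{r\ge0}(1-\lambda_rz),\qquad z\in\mathbb D.\tag{7}$$
The zeros of $\chi$ in $\mathbb D$ are thus exactly the numbers $1/\lambda_r$ with $r<r_*$, counted with multiplicity.

Take any $R_0<\sqrt D$ larger than all these zeros. By Skorokhod's representation, we may assume that $\chi_n\to\chi$ almost surely along the subsequence. By Hurwitz's theorem, $\chi_n$ eventually has exactly $r_*$ zeros in $|z|\le R_0$, and they converge to those of $\chi$.

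The limiting zeros are deterministic and do not depend on the subsequence, so the convergence holds in probability along the whole sequence. The zeros of $\chi_n$ are the reciprocals of the non-zero eigenvalues of $M$. Letting $R_0\uparrow\sqrt D$ finishes the proof. ∎

### Theorem 4

*Proof.* Write $\lambda=\lambda_r$ and $f=f_r$. By Theorem 3, with probability tending to one, a small disk around $\lambda$ contains exactly one eigenvalue of $M$. This eigenvalue is simple, and it is real because $M$ is real.

Choose a bounded real $g$ with $\langle g,f\rangle\ne0$. Put $a(z)=\operatorname{adj}(I-zM)g$ and $z_n=1/\zeta_r$. Then $(I-z_nM)a(z_n)=\chi_n(z_n)g=0$, so $a(z_n)$ is a multiple of $v$.

For bounded $\varphi$, define
$$F_n(z)=\langle\varphi,a(z)\rangle_n,\qquad G_n(z,z')=\langle a(z),a(z')\rangle_n,$$
with the inner products extended bilinearly. By Theorem 2, the analytic functions $(\chi_n,F_n,G_n)$ are jointly tight. Let $(\chi,F,G)$ be a subsequential limit.

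For $|z|<1$, we have $a(z)=\chi_n(z)\sum_tz^tM^tg$, and $\|M^tg\|_\infty\le\|g\|_\infty$. Theorem 1(a) can therefore be summed term by term. With $u(z)=\chi(z)(I-zK)^{-1}g$, it gives
$$F(z)=\langle\varphi,u(z)\rangle,\qquad G(z,z')=\langle u(z),u(z')\rangle+\frac{zz'}{D-zz'}\langle u(z),Bu(z')\rangle\tag{8}$$
for $|z|,|z'|<1$.

The poles of $(I-zK)^{-1}$ are simple because $K$ is self-adjoint, and by (7) they are canceled by zeros of $\chi$. So $u$ is analytic on $\mathbb D$, and (8) extends to all $z,z'\in\mathbb D$.

Since $1/\lambda$ is a simple zero of $\chi$,
$$u(1/\lambda)=\kappa f,\qquad\kappa=-\lambda^{-1}\chi'(1/\lambda)\langle g,f\rangle\in\mathbb R\setminus\{0\}.$$
Along the subsequence, jointly in distribution, $F_n(z_n)\to\kappa\langle\varphi,f\rangle$ and
$$G_n(z_n,z_n)\to\kappa^2\Big\{1+\frac{(1-\lambda)(1+l\lambda)}{D\lambda^2-1}\Big\}=\frac{\kappa^2}{\Omega(\lambda)}.$$
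In particular, $a(z_n)\ne0$ with probability tending to one.

Applying this argument to two test functions at once, the random factor $\kappa$ cancels, and
$$\langle\varphi,v\rangle_n\langle\varphi',v\rangle_n\to\Omega(\lambda)\langle\varphi,f\rangle\langle\varphi',f\rangle$$
in probability along the whole sequence. This extends to $\varphi,\varphi'\in L^2(\mu)$ by truncation, Cauchy–Schwarz and the law of large numbers. Take $\varphi=\varphi'=f$ first, and then take $\varphi'=f$ with $\varphi$ arbitrary. ∎

### Corollary 1

*Proof.* **(a)**: By Theorems 3 and 4, with probability tending to one, $\zeta_0$ and $\zeta_1$ are simple and $1>\zeta_1>|\zeta_2|$. Let $\mathcal P$ be the spectral projection of $M$ for $\zeta_1$. In the notation of the preceding proof, the residue of $(I-zM)^{-1}g=a(z)/\chi_n(z)$ at $z_n$ gives
$$\mathcal Pg=-\zeta_1\,a(z_n)/\chi_n'(z_n).$$
Hence $\langle g,\mathcal Pg\rangle_n\to\langle g,f_1\rangle^2>0$. Theorem 4 shows that $\langle g,v\rangle_n$ also has a positive limit. With probability tending to one, $\mathcal Pg$ is therefore a positive multiple of $v$.

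Since $\Pi M\Pi=\Pi M$, the iterate $u^{(t)}$ is the normalization of $\Pi M^tg$. Centering removes the component with eigenvalue $1$, so
$$\zeta_1^{-t}\,\Pi M^tg\to\Pi\mathcal Pg\ne0$$
geometrically as $t\to\infty$. Thus $\hat u=\Pi v/\|\Pi v\|_n$ and $\hat\rho^2=\zeta_1$. Theorem 4 gives $\langle1,v\rangle_n\to0$, so $\|\hat u-v\|_n\to0$. Both limits now follow from Theorems 3 and 4.

**(b)**: For fixed $J$, the sample Gram matrix of $\varphi_1,\ldots,\varphi_J$ converges to its non-singular population version. By Theorem 4, the unscaled fit converges to $\sqrt{\Omega(\lambda_1)}$ times the projection of $f_1$ on their span. These projections converge to $f_1$ as $J\to\infty$. ∎

### Theorem 5

*Proof.* Subtracting a constant from $g$ does not change the iterates, so assume $\langle g,1\rangle=0$. Theorem 1(a) then gives $\langle1,M^tg\rangle_n\to0$ and
$$\langle\varphi,u^{(t)}\rangle_n^2\to\frac{\langle\varphi,K^tg\rangle^2}{\|K^tg\|^2+\sum_{d=1}^tD^{-d}\langle K^{t-d}g,BK^{t-d}g\rangle}.$$
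On mean-zero functions, $B\succeq(1-\lambda_1)I$ and $K$ has norm $\lambda_1\le D^{-1/2}<1$. In particular, the denominator is positive. Moreover $\|K^tg\|^2\le D^{-d}\|K^{t-d}g\|^2$, so every term in the sum is at least $(1-\lambda_1)\|K^tg\|^2$. The numerator is at most $\|K^tg\|^2$, which gives the bound. ∎
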